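# Proper Learning of Functions of $k$ Terms under Smooth Distributions Is as Easy as Improper Learning

Claude

*Autonomous unpublished manuscript*

Sakai, Takimoto, and Maruoka showed that Boolean functions of $k$ terms are properly learnable under $p$-smooth distributions in time about $n^{2^kk^3+1}/(\varepsilon p^{k+1})$ for constant $k$. We lower the exponent of $n$ to $0.8k+O(1)$. The main step converts any learning algorithm for the class into a proper one, using a nearly linear number of evaluations of its hypothesis. The price is a factor doubly exponential in $k$, which we show is necessary under the randomized exponential time hypothesis. We also prove that, unless NP = RP, the least exponent of $1/p$ attainable by a polynomial time proper learner is exactly $k-1$.

## 1. INTRODUCTION

In the PAC model (Valiant, 1984), the difficulty of learning can depend heavily on the form that the hypothesis must take. A standard example is the class $\mathscr F_{k\text{-term}}$ of functions $g(t_1,\dots,t_k)$, where $g$ is any Boolean function and $t_1,\dots,t_k$ are terms over $n$ variables. For constant $k$, Blum and Singh (1990) learned this class under every distribution with DNF hypotheses of size $O(n^{k+1})$. A *proper* learner must output a function of $k$ terms. For $k\ge2$ this is NP-hard in the distribution-free setting, since even 2-term DNF is hard to learn by functions of constantly many halfspaces (Ghoshal and Saket, 2021).

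Sakai *et al.* (1999) found that proper learning becomes feasible under $p$-smooth distributions, in which the probabilities of adjacent vectors differ by a factor of at most $1/p$. Their running time is $O((n^{2^kk^3+1}/\varepsilon p^{k+1})\ln(n/\delta))$, so the exponent of $n$ is exponentially larger than for improper learning. We know of no later improvement of this bound. For the subclass of $k$-term DNF, Liśkiewicz *et al.* (2017) gave a proper learner from positive examples under $q$-bounded distributions, and much faster algorithms exist when membership queries are allowed (see Alman *et al.*, 2025).

In this paper we remove the gap between proper and improper learning. Our main result turns any hypothesis of error roughly $\varepsilon p^{k+2}$ into a proper hypothesis of error $\varepsilon$, by evaluating it at a number of points nearly linear in $n$ (Theorem 1). This gives proper learners with running times

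$$2^{O(k3^k)}\,\frac{n^{0.8k+O(1)}}{\varepsilon}\left(\frac{\ln(3n/\varepsilon\delta)}{p}\right)^{O(k)}\qquad\text{and}\qquad 2^{O(k3^k)}\,\frac{n^{O(k)}\ln(2/\delta)}{\varepsilon p^{k+1}}$$

(Theorem 2). An exponent linear in $k$ is the best one can expect. The class contains all parities of $k$ variables, so statistical query algorithms need time $n^{\Omega(k)}$ even under the uniform distribution (Blum *et al.*, 1994).

We then settle the roles of $p$ and $k$. A separate algorithm, whose exponent of $n$ is again large, replaces $p^{k+1}$ by $p^{k-1}$, and no smaller exponent is possible unless NP = RP (Theorems 3 and 4). Under the randomized exponential time hypothesis, the dependence on $k$ must be doubly exponential (Theorem 5).

We first explain the idea of the conversion, which rests on the Grouping Lemma (Lemma 4) and the Merging Lemma (Lemma 5). Take $f=t_1\oplus t_2\oplus t_3$ with $t_1=x_1x_2x_3x_7$, $t_2=x_1x_2x_3\bar x_7$, and $t_3=x_4x_5x_6$. Call two variables twins if they occur in the same terms with the same signs. Here the classes of twins are $\{1,2,3\}$, $\{4,5,6\}$, $\{7\}$, and $\{8,\dots,n\}$. There are never more than $3^k$ classes. If we knew them, we could find the terms by a search whose size does not depend on $n$, as is done for biclique covers by Fleischner *et al.* (2009).

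Among three twins, flipping one can change $f$ only when the other two are equal. In the example, the triple $\{1,2,4\}$ fails this test at any vector with $x_1\ne x_2$ and $x_5=x_6=1$. The test needs the values of $f$ at the neighbors of a random example, that is, local queries in the sense of Awasthi *et al.* (2013). Under a smooth distribution, an accurate improper hypothesis supplies these values.

The difficulty is that variables which are not twins may pass the test. In the example, $\{7,8,9\}$ always passes. If we treat $x_7$ as a twin of $x_8$, then $t_1$ and $t_2$ both become $x_1x_2x_3$, and the exclusive OR of the three terms is no longer $f$. Still, $f$ is a function of the new terms, with a different outer function. The Merging Lemma says that such a repair is always possible, except at vectors within distance $k$ of a failure of the test.

## 2. PRELIMINARIES

Let $\Sigma=\{0,1\}$ and $[n]=\{1,\dots,n\}$, where $n\ge2$. Vectors are ordered componentwise. For $v\in\Sigma^n$ and $R\subseteq[n]$, let $v\oplus R$ be $v$ with the components in $R$ flipped. We write $v\oplus j$ for $v\oplus\{j\}$.

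A term is a conjunction of literals and is identified with its set of literals. A tuple $T=(t_1,\dots,t_k)$ of terms is regarded as a map from $\Sigma^n$ to $\Sigma^k$. The target is $f=g\circ T$. We assume that every $t_i$ is satisfiable, since an unsatisfiable term can be replaced by TRUE after changing $g$. A function $h$ *$\varepsilon$-approximates* $f$ under a distribution $D$ if $D(h\ne f)<\varepsilon$. Constants in $O(\cdot)$ are absolute, and arithmetic operations have unit cost.

DEFINITION 1 (Sakai *et al.*, 1999). For $0<p\le1$, a distribution $D$ on $\Sigma^n$ is *$p$-smooth* if $D(v\oplus j)\ge pD(v)$ for all $v$ and $j$.

DEFINITION 2. A *learner* receives $n,k,p,\varepsilon,\delta$ and independent examples $(v,f(v))$, with $v$ drawn from an unknown $p$-smooth $D$. With probability at least $1-\delta$ it must output an $\varepsilon$-approximation of $f$. It is *proper* if the output is given as a function of $k$ terms.

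Sakai *et al.* use separate oracles for positive and negative examples. We treat that variant at the end of Section 5.

We use the standard Occam bound: given a class of $H$ hypotheses and $\varepsilon^{-1}\ln(H/\delta)$ examples, with probability at least $1-\delta$ every consistent hypothesis in the class is an $\varepsilon$-approximation. We also need the following two lemmas.

LEMMA 1 (Chernoff). *Let $X$ count the successes in $m$ independent trials, and let $0\le b\le1$. If the success probability is at least $\mu$, then $\Pr[X\le(1-b)\mu m]\le e^{-b^2\mu m/2}$. If it is at most $\mu$, then $\Pr[X\ge(1+b)\mu m]\le e^{-b^2\mu m/3}$.*

LEMMA 2. *Any $r$ terms can be made constant simultaneously by fixing at most $r$ of their variables.*

*Proof.* While some term is not constant, fix one of its remaining variables so as to falsify it. ∎

## 3. LEARNING ALGORITHM

Put $q=3^k$. The *type* of an index $j\in[n]$ records, for each $i$, whether $t_i$ contains $x_j$, $\bar x_j$, or neither. There are at most $q$ types, and indices of the same type are *twins*.

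For a Boolean function $\varphi$ and distinct indices $a,b,j$, let $V_\varphi(a,b,j)$ be the set of vectors $u$ with the following property: flipping some one of the three components $u_a,u_b,u_j$ changes $\varphi(u)$, while the other two components are unequal.

LEMMA 3. *If $a,b,j$ are twins, then $V_f(a,b,j)=\emptyset$.*

*Proof.* If two of the three components are unequal, every term involving these variables is false, whatever the value of the third. ∎

A *grouping* $\mathscr P$ is a collection of at most $q$ disjoint subsets of $[n]$, called *blocks*, that covers all but at most $q$ indices. Each block $C$ has two distinguished elements $a_C\ne b_C$, its *anchors*. Its other elements are *followers*. The grouping is *faithful* if the two anchors of each block are twins. Nothing is assumed about the types of the followers.

A term *respects* $\mathscr P$ if, for each block, it contains all the variables of the block positively, all negatively, or none of them. At most $3^{2q}$ satisfiable terms respect $\mathscr P$.

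Suppose that some triples of indices have been declared to *pass*. Procedure GROUP in Fig. 1 then lists groupings in which $\{a_C,b_C,j\}$ passes for every block $C$ and every follower $j\in C$.

LEMMA 4 (Grouping Lemma). *GROUP$([n],\emptyset)$ makes $O(q^{2q})$ recursive calls. If every triple of twins passes, it lists a faithful grouping.*

*Proof.* The recursion has depth at most $q$ and branches in $\binom{q+1}{2}\le q^2$ ways. Any $q+1$ indices contain two twins, so we can follow a branch that always chooses twins as $a,b$. Each step on this branch removes from $U$ all remaining indices of the type of $a$. Thus $|\mathscr P|<q$ as long as $U\neq\emptyset$, and the branch ends by listing a grouping. This grouping is faithful. ∎

Given a faithful grouping, obtain $T'=(t'_1,\dots,t'_k)$ from $T$ by giving each follower the type of the anchors of its block. Each $t'_i$ respects the grouping and differs from $t_i$ only on followers.

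LEMMA 5 (Merging Lemma). *Let $\mathscr P$ be faithful. For each $w\in T'(\Sigma^n)$ there are a value $g'(w)\in\Sigma$ and a set $J_w$ of at most $k$ followers with the following property. If $T'(v)=w$ and $f(v)\ne g'(w)$, then*

$$v\oplus R\in V_f(a_C,b_C,j)$$

*for some block $C$, follower $j\in C$, and set $R$ such that*

(i) *$|R|\le k$ and $R\subseteq J_w\cup\{a_B\mid B\in\mathscr P\}$;*

(ii) *either $j\in J_w$, or $j$ is the least element of $C$ with $v_j\ne v_{a_C}$.*

*Proof.* Fix $w$ and put $I=\{i\mid w_i=1\}$. Call an index *pinned* if it occurs in $t'_i$ for some $i\in I$. All vectors $v$ with $T'(v)=w$ agree on the pinned indices. A block is pinned entirely or not at all, and in the first case every such $v$ is constant on it.

Substitute the pinned values into the original terms $t_i$, $i\in I$. Only unpinned followers remain in them. By Lemma 2, some assignment $\rho$ to a set $J_w$ of at most $|I|$ unpinned followers turns each of these terms into a constant $c_i$. Put $c_i=0$ for $i\notin I$, and define $g'(w)=g(c_1,\dots,c_k)$.

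Now let $T'(v)=w$. Starting from $u=v$, we flip unpinned components one at a time until $T(u)=(c_1,\dots,c_k)$. Say that $t_i$ is *disabled* at $u$ if $u$ falsifies a literal of $t_i$ whose index is not a follower.

*First stage.* In this stage we only flip anchors $a_C$, and only when $u_{a_C}=u_{b_C}$. After such a flip the two anchors are unequal. As they are twins, every term containing them is then disabled. In particular, disabled terms stay disabled.

Suppose that some $t_i$ with $i\notin I$ is not disabled at $u$. Then it was not disabled at $v$. Since $t'_i(v)=0$, the vector $v$ falsifies a literal of $t'_i$ on a follower in some block $C$. The anchors of $C$ occur in $t_i$ with the same sign as that literal, and $u$ satisfies both of them. Hence $C$ has not been touched yet, $v_{a_C}=v_{b_C}$, and $v$ is not constant on $C$. In particular $C$ is unpinned.

Let $j$ be the least element of $C$ with $v_j\ne v_{a_C}$. It is a follower. We flip $a_C$, which disables $t_i$. If this flip changes $f$, then the vector before the flip lies in $V_f(a_C,b_C,j)$, because $u_{b_C}\ne u_j$. After at most $k-|I|$ such flips, all $t_i$ with $i\notin I$ are disabled.

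*Second stage.* We flip, one by one, the components $j\in J_w$ at which $u$ disagrees with $\rho$. These are followers, so disabled terms stay disabled. Suppose that flipping $j\in C$ at the current vector $u$ changes $f$. If $u_{a_C}\ne u_{b_C}$, then $u\in V_f(a_C,b_C,j)$.

Otherwise consider $u'=u\oplus a_C$. Since $C$ is unpinned, $a_C$ occurs in no $t_i$ with $i\in I$. The other terms are disabled at both $u$ and $u'$. Therefore $T(u')=T(u)$ and $T(u'\oplus j)=T(u\oplus j)$, which gives $u'\in V_f(a_C,b_C,j)$. The distance from $v$ to $u'$ is at most $(k-|I|)+(|I|-1)+1=k$.

At the end, $T(u)=(c_1,\dots,c_k)$ and so $f(u)=g'(w)$. If $f(v)\ne g'(w)$, some flip changed $f$. In each case we have exhibited a vector $v\oplus R$ satisfying (i) and (ii). ∎

Algorithm LEARN is given in Fig. 1. It calls an arbitrary, possibly improper, learner $\mathsf A$ and uses the parameters

$$L=\min\left\{n,\left\lceil\frac2p\ln\frac{16q}{\varepsilon}\right\rceil\right\},\qquad \theta=\frac{\varepsilon p^k}{8L(4q)^{k+1}},\qquad \eta=\frac{p\theta}{16}.$$

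```
Procedure GROUP(U, P):
  if |U| ≤ q then list P
  else if |P| < q then
    for each pair a < b among the q+1 least elements of U do
      C ← {a,b} ∪ { j ∈ U \ {a,b} | {a,b,j} passes }, with anchors a, b;
      GROUP(U \ C, P ∪ {C})

Algorithm LEARN(n, k, p, ε, δ):
  h ← output of A with accuracy η and failure probability δ/3;
  draw a sample S1 of m1 = ⌈(24/θ) ln(3n³/δ)⌉ examples;
    (* {a,b,j} passes if fewer than θ·m1/2 vectors of S1 lie in V_h(a,b,j);
       this is computed only when GROUP asks for it *)
  H ← {FALSE};
  for each grouping P listed by GROUP([n], ∅) do
    add to H all functions of k satisfiable terms that respect P;
  draw a sample S2 of m2 = ⌈(12/ε) ln(3|H|/δ)⌉ examples;
  output a member of H with the fewest mistakes on S2
```

FIG. 1. Procedure GROUP and Algorithm LEARN.

## 4. CORRECTNESS

Smoothness enters through the following lemma.

LEMMA 6. *Let $D$ be $p$-smooth.*

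(i) *$D(\{v\mid v\oplus R\in V\})\le p^{-|R|}D(V)$ for all $R\subseteq[n]$ and $V\subseteq\Sigma^n$.*

(ii) *A satisfiable term with $\ell$ literals has probability between $(p/2)^\ell$ and $e^{-p\ell/2}$.*

*Proof.* Part (i) follows by applying the definition $|R|$ times. For (ii), a component takes either value with probability between $p/(1+p)\ge p/2$ and $1/(1+p)\le e^{-p/2}$, conditioned on any values of any other components. ∎

LEMMA 7. *Let $\mathscr P$ be faithful, and suppose that $D(V_f(a_C,b_C,j))\le\theta$ for every block $C$ and follower $j\in C$. Then some function of $k$ terms respecting $\mathscr P$ has error at most $\varepsilon/4$.*

*Proof.* Take $g'\circ T'$ from Lemma 5, extending $g'$ arbitrarily to $\Sigma^k$. Call $v$ *exceptional* if, for some block with more than $L$ elements, $v$ is constant on the $L$ least elements of that block. If $L=n$, there are no exceptional vectors. Otherwise their probability is at most $2qe^{-pL/2}\le\varepsilon/8$, by Lemma 6(ii).

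Suppose that $v$ is misclassified and not exceptional. Then the index $j$ in Lemma 5 belongs to $J_w$ or is among the $L$ least elements of its block. There are at most $2^k$ choices of $w$. For each of them there are at most $k+qL\le2qL$ choices of $j$, and at most $(q+k+1)^k\le(2q)^k$ choices of $R$. By Lemma 6(i), these vectors $v$ have total probability at most

$$2^k\cdot2qL\cdot(2q)^k\cdot\frac{\theta}{p^k}\le\frac{(4q)^{k+1}L\theta}{p^k}=\frac\varepsilon8.\qquad∎$$

LEMMA 8. *If $h$ $\eta$-approximates $f$, then with probability at least $1-\delta/3$ the set $H$ contains a hypothesis of error at most $\varepsilon/4$.*

*Proof.* Whether $u\in V_\varphi(a,b,j)$ depends on $\varphi$ only through its values at $u$ and at three neighbors of $u$. By Lemma 6(i),

$$|D(V_h(a,b,j))-D(V_f(a,b,j))|\le(1+3/p)\eta\le\theta/4 .$$

A triple of twins thus has $D(V_h)\le\theta/4$ by Lemma 3. By Lemma 1, it fails to pass with probability at most $e^{-\theta m_1/12}$. A triple with $D(V_f)>\theta$ has $D(V_h)>3\theta/4$, so it passes with probability at most $e^{-\theta m_1/24}$.

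There are at most $n^3$ triples, so with probability at least $1-\delta/3$ none of these events occurs. In that case Lemma 4 provides a faithful grouping, and it satisfies the assumption of Lemma 7. ∎

THEOREM 1. *For every learner $\mathsf A$, Algorithm LEARN is a proper learner. It calls $\mathsf A$ once, with accuracy*

$$\eta=\frac{\varepsilon p^{k+1}}{2^{O(k^2)}L}.$$

*In addition, it draws $O(\ln(n/\delta)/\theta)$ examples, evaluates the hypothesis of $\mathsf A$ at $2^{O(k3^k)}\,n\ln(n/\delta)/\theta$ points, and takes $2^{O(k3^k)}\,n^2\ln(n/\delta)/\theta$ further steps.*

*Proof.* With probability at least $1-2\delta/3$, the call to $\mathsf A$ succeeds and $H$ contains a hypothesis of error at most $\varepsilon/4$. By Lemma 1, this hypothesis makes fewer than $\varepsilon m_2/2$ mistakes on $S_2$, except with probability $e^{-\varepsilon m_2/12}$. A hypothesis of error at least $\varepsilon$ makes more than $\varepsilon m_2/2$ mistakes, except with probability $e^{-\varepsilon m_2/8}$. These probabilities sum to at most $\delta/3$, which proves correctness.

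By Lemma 4, GROUP tests $O(q^{2q}n)$ triples, and each test takes $4m_1$ evaluations of $h$. Also $|H|=O(q^{2q}\cdot3^{2qk}\cdot2^{2^k})=2^{O(k3^k)}$, and hence $m_2=O(m_1)$. The stated bounds follow. ∎

## 5. RUNNING TIME

We now supply two choices of $\mathsf A$. The first is known (Rivest, 1987; Blum, 1992).

LEMMA 9. *Under any distribution, $\mathscr F_{k\text{-term}}$ can be learned improperly to accuracy $\eta$ in time $n^{O(k)}\ln(2/\delta)/\eta$. The hypothesis can be evaluated in time $n^{O(k)}$.*

*Proof.* Rivest's algorithm learns decision lists whose tests are terms of at most $k$ literals within these bounds. To write $f$ as such a list, go through $w\in\Sigma^k$ in order of increasing weight. For each $w$, list with output $g(w)$ all terms formed by negating one literal from each $t_i$ with $w_i=0$. A vector $v$ satisfies one of these terms if and only if $T(v)\le w$. So the first test that $v$ satisfies belongs to $w=T(v)$. ∎

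The second choice combines known techniques. These are the rational approximations of Beigel *et al.* (1995), correlation search by matrix multiplication (Valiant, 2015; Karppa *et al.*, 2018), the second moment estimator of Alon *et al.* (1999), and boosting (Freund and Schapire, 1997). Put $F=(-1)^f$ and $\chi_A(v)=(-1)^{\sum_{j\in A}v_j}$. For a distribution $\mu$, put $c(A)=\mathrm E_\mu[F\chi_A]$.

LEMMA 10. *If every $t_i$ has at most $\ell$ literals, then for every $\mu$ there is a set $A$ with $|A|\le k$ and $|c(A)|\ge\frac12(1+4k\ell)^{-k}$.*

*Proof.* Let $N_i(v)$ count the literals of $t_i$ that $v$ falsifies, and put

$$P=\sum_{w\in\Sigma^k}(-1)^{g(w)}\prod_{i:\,w_i=0}4kN_i .$$

At any $v$, the absolute values of the summands add up to $Q=\prod_i(1+4kN_i)\ge1$. The summand for $w=T(v)$ has sign $F(v)$ and absolute value at least $(1-1/(4k))^kQ\ge3Q/4$. Hence $FP\ge1/2$ everywhere.

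Each $N_i$ is a sum of at most $\ell$ functions $(1\pm\chi_{\{j\}})/2$. So $P$ is a linear combination of the $\chi_A$ with $|A|\le k$, with coefficients of total absolute value at most $(1+4k\ell)^k$. Taking the expectation of $FP$ gives the claim. ∎

LEMMA 11. *Let $\mu$ be a given distribution on $m$ labeled vectors, and let $0<\gamma\le1/2$. Suppose that $|c(A)|\ge\gamma$ for some $A$ with $|A|\le k$. Then a set $A'$ with $|A'|\le k+5$ and $|c(A')|\ge\gamma^{101}$ can be found, with probability at least $1-\delta'$, in time $n^{0.8k+O(1)}m\gamma^{-2}(k\ln(3/\delta'))^{O(1)}$.*

*Proof.* Put $\kappa=\lceil k/6\rceil$. Let $A,B$ range over the $s\le2n^\kappa$ sets of size at most $\kappa$. Let $X,Y$ range over the at most $s^2$ sets of size at most $2\kappa$. The symmetric differences $X\triangle Y\triangle A\triangle B$ are exactly the sets of size at most $6\kappa$, and $k\le6\kappa\le k+5$. Put

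$$d=\left\lceil\frac{\ln 8s}{100\ln(1/\gamma)}\right\rceil,\qquad \xi=\frac{\gamma^d}{8s}.$$

Then $\gamma^{101d}\le\xi$ and $1/\xi\le(8s)^{1.01}/\gamma$.

Draw $d$ independent vectors from $\mu$. Let $z$ be their sum modulo 2, and let $y$ be the product of their $F$-values. For every set $G$ we have $\mathrm E[y\chi_G(z)]=c(G)^d$. Let $\hat c(G)$ denote the average of $y\chi_G(z)$ over $m'=\Theta(\xi^{-2}\ln(s/\delta'))$ independent pairs $(z,y)$. By Hoeffding's inequality, with probability at least $1-\delta'/2$ we have $|\hat c(G)-c(G)^d|\le\xi$ for all $G$ with $|G|\le6\kappa$. Assume this, and put

$$Q_{XY}=\sum_{A,B}\hat c(X\triangle Y\triangle A\triangle B)^2 .$$

Some pair has $Q_{XY}\ge(\gamma^d-\xi)^2>\gamma^{2d}/2$. On the other hand, if all $s^2$ sets belonging to a pair have $|c|<\gamma^{101}$, then $Q_{XY}\le s^2(2\xi)^2=\gamma^{2d}/16$. It therefore suffices to estimate every $Q_{XY}$ with relative error $1/2$, choose the pair with the largest estimate, and compute $c$ for its $s^2$ sets.

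For independent uniform signs $\sigma_A,\sigma'_B$, put

$$Z_{XY}=\sum_{A,B}\sigma_A\sigma'_B\,\hat c(X\triangle Y\triangle A\triangle B)=\frac1{m'}\sum_{(z,y)}\chi_X(z)\Big[y\sum_A\sigma_A\chi_A(z)\sum_B\sigma'_B\chi_B(z)\Big]\chi_Y(z).$$

Then $\mathrm E[Z_{XY}^2]=Q_{XY}$. Since $Z_{XY}$ has degree 2 in the signs, Bonami's inequality gives $\mathrm E[Z_{XY}^4]\le81Q_{XY}^2$ (O'Donnell, 2014, Chapter 9). By Chebyshev's inequality, the average of 1300 independent copies of $Z_{XY}^2$ has relative error at most $1/2$ with probability at least $3/4$. Taking the median of $O(\ln(s/\delta'))$ such averages works for all pairs with probability at least $1-\delta'/2$.

The last expression shows that $(Z_{XY})$ is the product of two matrices of dimensions at most $s^2\times m'$ and $m'\times s^2$. Cut them into square blocks of side $s^2$. Two blocks can be multiplied in $O((s^2)^{2.38})$ operations (Coppersmith and Winograd, 1990), so the product costs $O(s^{4.78}\gamma^{-2}\ln(s/\delta'))$. Forming the matrices costs $O(ks^2m')$, sampling costs $O(dm'(n+m))$, and the final search costs $O(ks^2m)$. As $s^{4.8}=O(n^{0.8k+4})$, the bound follows. ∎

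LEMMA 12. *Put $K=(2k/p)\ln(3n/\eta\delta)$. Under $p$-smooth distributions, $\mathscr F_{k\text{-term}}$ can be learned improperly to accuracy $\eta$ from $K^{O(k)}/\eta$ examples in time $n^{0.8k+O(1)}K^{O(k)}/\eta$. The hypothesis can be evaluated in time $K^{O(k)}$.*

*Proof.* Draw $m$ examples, where $m$ is chosen below, and put

$$\ell=\lceil(2/p)\ln(3km/\delta)\rceil,\quad \gamma=\tfrac12(1+4k\ell)^{-k},\quad \alpha=\gamma^{101},\quad r=\lceil2\alpha^{-2}\ln2m\rceil .$$

For the analysis, truncate each $t_i$ with more than $\ell$ literals to its first $\ell$ literals. By Lemma 6(ii), with probability at least $1-\delta/3$ no example satisfies a term that was truncated. The labels are then unchanged, so Lemma 10 applies to every distribution on the sample.

Give each example weight 1 and perform $r$ rounds. In each round, apply Lemma 11 with $\delta'=\delta/(3r)$ to the normalized weights. This gives a function $\psi=\pm\chi_{A'}$ with correlation at least $\alpha$. Multiply the weight of each $v$ by $1-\alpha F(v)\psi(v)$.

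The final total weight is at most $m(1-\alpha^2)^r$. An example on which at least half of the functions $\psi$ are wrong has weight at least $(1-\alpha^2)^{r/2}$. Since $m(1-\alpha^2)^{r/2}<1$, there is no such example. We output the majority vote, which is consistent with the sample.

There are at most $(2(n+1)^{k+5})^r$ possible outputs. By the Occam bound it suffices that

$$\eta m\ge r\ln\big(2(n+1)^{k+5}\big)+\ln(3/\delta).$$

Take $m=\lceil K^{bk}/\eta\rceil$ with $b\ge1$. Then $\ell=O(bK^3)$, so the right side is at most $(bK)^{b_0k}$ for an absolute constant $b_0$. Since $K\ge2$, the inequality holds for any constant $b\ge b_0(1+\log_2b)$. Both $r$ and $1/\gamma$ are then $K^{O(k)}$, and Lemma 11 gives the time bound. ∎

THEOREM 2. *Put $\Lambda=\ln(3n/\varepsilon\delta)$. Under $p$-smooth distributions, $\mathscr F_{k\text{-term}}$ is properly learnable*

(i) *in time $2^{O(k3^k)}\,n^{0.8k+O(1)}(\Lambda/p)^{O(k)}/\varepsilon$, from $2^{O(k^2)}(\Lambda/p)^{O(k)}/\varepsilon$ examples;*

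(ii) *in time $2^{O(k3^k)}\,n^{O(k)}\ln(2/\delta)/(\varepsilon p^{k+1})$.*

*Proof.* For (i), combine Theorem 1 with Lemma 12. We have $L=O(k\Lambda/p)$, so $1/\eta\le2^{O(k^2)}\Lambda/(\varepsilon p^{k+2})$ and $K\le(2k\Lambda/p)^{O(1)}$. For (ii), combine Theorem 1 with Lemma 9 and use $L\le n$. ∎

*Remark.* Suppose that $f$ is not constant and that examples come only from the conditional distributions $D^+$ and $D^-$ on positive and negative vectors. Put $\zeta=\min\{\varepsilon,(p/2)^k/2\}$. Run (ii), with smoothness $p/2$ and accuracy $\varepsilon\zeta/8$, on the mixtures of $D^+$ and $D^-$ with odds $2^j$, for all $|j|\le\lceil\log_2(1/\zeta)\rceil$. Accept an output whose error on fresh samples from each of $D^+$ and $D^-$ is below $\varepsilon/2$.

If $\zeta\le D(f=1)\le1-\zeta$, some mixture has odds within a factor 2 of the true odds. This mixture is $(p/2)$-smooth and gives each label weight at least $\zeta/2$. With high probability its output has error below $\varepsilon/4$ under both $D^+$ and $D^-$, and is accepted.

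If nothing is accepted, the more likely label is therefore an $\varepsilon$-approximation, and it can be identified by sampling. Every satisfiable term of at most $k$ literals has probability at least $\zeta$ given that label, by Lemma 6(ii). Some such term has probability zero given the other label, by Lemma 2. Up to logarithmic factors, the total time in this model is $2^{O(k3^k)}(n/p)^{O(k)}/\varepsilon^2$.

## 6. OPTIMALITY

We first determine the exponent of $1/p$. The next lemma uses the layers and the intersections of terms introduced by Sakai *et al.* (1999). The new ingredient is the single term $t^*$, which stands for everything that cannot be seen within distance $k-1$ of the sample.

LEMMA 13. *Fix $k\ge2$. Given $S\subseteq\Sigma^n$ and the values of $f$ at all vectors within distance $k-1$ of $S$, one can find a function of $k$ terms that agrees with $f$ on $S$ in time polynomial in $n$ and $|S|$.*

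*Proof.* Put $W=T(\Sigma^n)$ and $\tau_w=\bigcup_{i:\,w_i=1}t_i$. For $w\in W$, let $\lambda(w)$ be the largest $d\ge0$ for which $W$ contains a chain $w^1<\dots<w^d\le w$ with $g(w^i)\equiv i\pmod2$. Then $\lambda$ is monotone. Also $g(w)\equiv\lambda(w)\pmod 2$, since otherwise $w$ would extend the chain.

Let $M$ consist of those $w\in W$ with $\lambda(w)\ge1$ such that $\lambda(w')<\lambda(w)$ for all $w'<w$ in $W$. The value $\lambda(T(v))$, and hence $f(v)$, is determined by the set $\{w\in M\mid w\le T(v)\}$.

For each $w\in W$, fix a vector $y^w$ with $T(y^w)=w$. For each $i$ with $w_i=0$, fix an index at which $y^w$ falsifies $t_i$. Let $Z$ be the set of these at most $k2^k$ indices. Let $t^*$ consist of all literals of $t_1,\dots,t_k$ with indices outside $Z$. Call $w\in M$ *visible* if some $v\in S$ has $T(v)\ge w$ and $t^*(v)=0$.

*Recovering $\tau_w$ for visible $w\ne0^k$.* Take $v$ as in the definition. It falsifies some $t_l$ at an index outside $Z$, and so $w_l=0$. There are at most $k-2$ other $i$ with $w_i=0$. For each of them, copy the chosen component of $y^w$ into $v$. In the resulting vector $u$, all $t_i$ with $w_i=0$ are false. The other terms remain true, because both $v$ and $y^w$ satisfy them. Thus $T(u)=w$, and we know $f$ at $u$ and at all its neighbors.

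If $\lambda(w)\ge2$, the chain defining $\lambda(w)$ yields $w'\in M$ with $w'<w$ and $\lambda(w')=\lambda(w)-1$. This $w'$ is also visible. If $\lambda(w)=1$, put $w'=0^k$.

At most $k$ indices turn a false term true when flipped at $u$. For any other index $j$ not occurring in $\tau_{w'}$, we have $w'\le T(u\oplus j)\le w$. If $j$ does not occur in $\tau_w$, then $T(u\oplus j)=w$. If it does, then $\lambda(T(u\oplus j))=\lambda(w)-1$, and $f$ changes. Hence $\tau_w$ is determined by $\tau_{w'}$, the vector $u$, and a correction on at most $k$ indices.

*Forming the terms.* Let $z_i$ be the part of $t_i$ on $Z$. If some visible $w$ has $w_i=1$, let $\tilde t_i$ consist of $z_i$ and the literals outside $Z$ common to all such $\tau_w$. Otherwise put $\tilde t_i=z_i\cup t^*$. In both cases $t_i\subseteq\tilde t_i\subseteq z_i\cup t^*$. So $\tilde T=(\tilde t_1,\dots,\tilde t_k)$ satisfies $\tilde T(v)\le T(v)$, with equality when $t^*(v)=1$.

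If $v\in S$ and $t^*(v)=0$, every $w\in M$ with $w\le T(v)$ is visible. Then $\tilde t_i\subseteq\tau_w$ whenever $w_i=1$, so $w\le\tilde T(v)$. For every $v\in S$, therefore, the same members of $M$ lie below $T(v)$ and $\tilde T(v)$. It follows that $f=\tilde g\circ\tilde T$ on $S$ for some $\tilde g$.

*The search.* Enumerate $Z$, the $z_i$, the function $\tilde g$, and the set of visible vectors. For each visible $w\neq 0^k$, enumerate $w'$, $u$, and the correction. There are $(n|S|)^{O(k2^k)}$ choices in all.

For the right choice, only $t^*$ remains unknown, and $f(v)=\Phi(v,t^*(v))$ on $S$ for a known function $\Phi$. Put $S'=\{v\in S\mid\Phi(v,0)\ne f(v)\}$, and let $t^{**}$ consist of all literals true throughout $S'$. As $t^*$ is true on $S'$, we have $t^*\subseteq t^{**}$. Let $v\in S$. If $t^{**}(v)=1$ then $t^*(v)=1$, and if $t^{**}(v)=0$ then $v\notin S'$. In both cases $\Phi(v,t^{**}(v))=f(v)$. We therefore substitute $t^{**}$ for $t^*$ in each choice and output the first consistent result. ∎

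THEOREM 3. *For fixed $k\ge2$, $\mathscr F_{k\text{-term}}$ is properly learnable under $p$-smooth distributions in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)/p^{k-1}$.*

*Proof.* Put $m=\lceil\varepsilon^{-1}\ln(3\cdot2^{2^k}4^{kn}/\delta)\rceil$. Obtain $h$ from Lemma 9 with accuracy $\delta p^{k-1}/(3m(n+1)^{k-1})$ and failure probability $\delta/3$. Draw a fresh sample $S$ of size $m$. By Lemma 6(i) and a union bound, with probability at least $1-\delta/3$ the function $h$ equals $f$ within distance $k-1$ of $S$. Now apply Lemma 13 and the Occam bound. ∎

Both lower bounds use the following distribution. For $\mathscr B\subseteq\Sigma^n$ and $p\le1/(2n)$, let $D_{\mathscr B,p}$ choose a uniform member of $\mathscr B$ and flip each component independently with probability $p/(1+p)$. It is a mixture of $p$-smooth distributions and so is $p$-smooth. Each member of $\mathscr B$ has probability at least $\varepsilon_{\mathscr B}=1/(2|\mathscr B|)$. Hence an $\varepsilon_{\mathscr B}$-approximation is correct on all of $\mathscr B$.

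The first lower bound adapts the coloring reductions of Pitt and Valiant (1988) and Alekhnovich *et al.* (2008).

THEOREM 4. *Fix $k\ge2$, $0<\beta\le1$, and $c>0$. Unless NP = RP, no proper learner with $\delta=1/10$ runs in time polynomial in $n,1/\varepsilon,1/p$ and uses at most $(n/\varepsilon)^c/p^{k-1-\beta}$ examples.*

*Proof.* Guruswami and Lee (2015) proved that, for all constants $k,b\ge2$, it is NP-hard to distinguish between the following cases for a $2k$-uniform hypergraph:

(a) some $k$-coloring of the vertices gives every edge all $k$ colors;

(b) every $b$-coloring leaves some edge monochromatic.

Take $b=2^k+k$. Introduce $k$ variables for each vertex. For a set $U$ of vertices, let $z_U$ be 0 exactly on the variables of $U$. Let $\mathscr B$ consist of the vectors $z_{\{a\}}$ for vertices $a$, labeled 1, and the vectors $z_e$ for edges $e$, labeled 0.

Put $\varepsilon=\varepsilon_{\mathscr B}$ and $1/p=\lceil(10n^k(n/\varepsilon)^c)^{1/\beta}\rceil$. Run the learner, for its allotted time, on vectors drawn from $D_{\mathscr B,p}$. Label each vector like the member of $\mathscr B$ from which it arose. Accept if the output is a function of $k$ terms that is correct on $\mathscr B$. This takes polynomial time.

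In case (a), let $t_i$ be the conjunction of all variables of the vertices of color $i$, and put $f=t_1\vee\dots\vee t_k$. Each $z_{\{a\}}$ satisfies $k-1$ terms on disjoint sets of variables. Each $z_e$ falsifies at least $k$ literals of every term. So our label equals $f$ unless at least $k-1$ components were flipped. The probability that this happens in some example is at most

$$(n/\varepsilon)^c\,p^{-(k-1-\beta)}(np)^{k-1}\le1/10 .$$

Thus we accept with probability at least $4/5$.

Conversely, suppose that some function $g'\circ T'$ of $k$ terms is correct on $\mathscr B$. For each term with a negative literal, select one such literal and give its vertex a private color. Color every other vertex $a$ by $T'(z_{\{a\}})$. This uses at most $b$ colors.

Suppose that an edge $e$ is monochromatic. It contains no selected vertex, so every term with a negative literal is false at $z_e$ and at all $z_{\{a\}}$ with $a\in e$. Any other term is true at $z_e$ exactly when it is true at all these $z_{\{a\}}$. Hence $T'(z_e)=T'(z_{\{a\}})$ for $a\in e$, although the labels differ. So there is no monochromatic edge, and we never accept in case (b). ∎

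The last theorem shows that the factor $2^{O(k3^k)}$ in Theorem 2 cannot be replaced by $2^{2^{o(k)}}$.

THEOREM 5. *Suppose that 3-SAT on $N$ variables has no randomized algorithm running in time $2^{o(N)}$. Then no proper learner with $\delta=1/3$ runs in time $(n/\varepsilon p)^{2^{o(k)}}$.*

*Proof.* Chandran *et al.* (2016) reduce 3-SAT on $N$ variables, in polynomial time, to covering the edges of a bipartite graph by $r=O(\log N)$ bicliques. In terms of the neighborhoods $A_y$ of the left vertices, the question is whether there are $r$ sets, called a *basis*, such that each $A_y$ is a union of some of them. By deleting empty sets and repeating others, we may assume that all $A_y$ are nonempty and that $y$ ranges over $\Sigma^\ell$, with $\ell=O(\log N)$.

Put $k=r+\ell$. Take variables $y_1,\dots,y_\ell$, together with $k+1$ variables for each element. We call the latter the *copies* of the element and denote them collectively by $x$. Let $\mathrm{AND}_A$ be the conjunction of all copies of the elements of $A$, and put

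$$f(y,x)=y_1\oplus\dots\oplus y_\ell\oplus\mathrm{AND}_{A_y}(x).$$

If $B_1,\dots,B_r$ is a basis, then $f$ is a function of the $k$ terms $y_1,\dots,y_\ell,\mathrm{AND}_{B_1},\dots,\mathrm{AND}_{B_r}$.

Let $u^y$ be the vector $(y,x)$ in which $x$ is 1 exactly on the copies of the elements of $A_y$. Let $\mathscr B$ consist of all $(y,0)$, all $u^y$, and all neighbors of the $u^y$. We claim that if a function $h$ of $k$ terms agrees with $f$ on $\mathscr B$, then a basis exists.

At $x=0$, the terms with a positive $x$-literal vanish, and $h$ is the parity of $y$. By Lemma 2 there are at least $\ell$ other terms. So at most $r$ terms $t$ have a positive $x$-literal. For each of them, let $B_t$ be the set of elements with a copy occurring positively in $t$.

Let $e\in A_y$. Flipping any of the $k+1$ copies of $e$ at $u^y$ changes $h$. At most $k$ of these flips turn a false term true, so one of them turns a true term $t$ false. Then $e\in B_t\subseteq A_y$. Hence the sets $B_t$ form a basis, proving the claim.

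We can evaluate $f$ without knowing a basis. Run the learner, for its allotted time, under $D_{\mathscr B,p}$ with $p=1/(2n)$ and $\varepsilon=\varepsilon_{\mathscr B}$. Accept if it outputs a function of $k$ terms that is correct on $\mathscr B$. This decides the 3-SAT instance with one-sided error. As $n/\varepsilon p=N^{O(1)}$ and $k=O(\log N)$, the time is $2^{N^{o(1)}}$, a contradiction. ∎

Theorems 2 and 3 are proved by different algorithms. We leave open whether a single algorithm can attain both $n^{O(k)}$ and $p^{-(k-1)}$.
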